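\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VEC}{vec}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Qe}{Q_{\rm eff}}

\begin{document}

\begin{center}
\LARGE\bf Instance-Optimal Estimation of Multiple Precision Matrices with Unknown Clusters
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of precision matrices for many classes that form unknown clusters of similar, but not necessarily equal, matrices. We construct a polynomial-time estimator whose risk, at each such configuration, exceeds that of any method treating the classes symmetrically by at most a polynomially small amount. The competing method may use unlimited computation and may know the unordered collection of true matrices. For $Q$ clusters of diameter $r$ in dimension $p$, with $n$ degrees of freedom per class, it suffices that $n$ is at least logarithmic, and the number of classes at least polynomial, in $npQe^{nr^2}$. We assume no separation, minimum cluster size, sparsity or eigenvalue bound. For clusters of any diameter, a preliminary estimator has risk bounded by a constant times the sum of $\log(2npQ)/n$ and an invariant version of the cluster fusion penalty at the true matrices. Lower bounds show that a term of order $\log(Q)/n$ and the exponential dependence on $nr^2$ are unavoidable.
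\end{abstract}

\section{Introduction}

Quadratic discriminant analysis and the comparison of Gaussian graphical models both call for one precision matrix per class. When there are many classes and few observations in each, no class can be fitted accurately on its own. Accuracy then depends on finding out which other classes resemble it.

Suppose that class $c\in\{1,\ldots,C\}$ supplies $n+1$ draws from ${\rm N}_p(\mu_{*c},\Omega_{*c}^{-1})$, and that all draws are independent. Orthonormal contrasts remove the mean and leave a sample $X_c$ of $n$ independent ${\rm N}_p(0,\Sigma_c)$ vectors, where $\Sigma_c=\Omega_{*c}^{-1}$. By an estimator we mean a possibly randomized function of $X_1,\ldots,X_C$. We use the excess validation deviance, truncated at one, as the loss:
$$
L(\hat\Omega,\Omega)=\min\left\{1,\ \tr(\hat\Omega\Omega^{-1})-\log\det(\hat\Omega\Omega^{-1})-p\right\},\qquad
\Risk(\hat{\bf\Omega})=\frac1C\sum_{c=1}^C\E L(\hat\Omega_c,\Omega_{*c}).
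$$

The joint estimators of \citet{guo}, \citet{danaher}, \citet{price15} and \citet{cai} suit classes that are all alike. \citet{zhu}, \citet{ma} and \citet{saegusa} allow heterogeneity, using relationships that are supplied in advance or found by clustering the individual classes first. \citet{pms} proposed learning the clusters and the matrices together. Their cluster ridge fusion (CRF) and precision cluster elastic net (PCEN) estimators add the penalty
\begin{equation}\label{fusion}
\sum_{q=1}^Q\frac1{\card(D_q)}\sum_{c,c'\in D_q}\|\Omega_c-\Omega_{c'}\|_F^2
\end{equation}
to a penalized negative log-likelihood, and minimize over partitions $D_1,\ldots,D_Q$ as well. This problem is non-convex, and their theory concerns a convex subproblem. Their work raises two questions. How well can a method do when it is not told how the classes are related? Can that accuracy be reached efficiently? Guarantees for related multi-task problems \citep{kong,duan} require separated clusters and bounded eigenvalues.

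The first question has a classical formulation \citep{robbins}. Call an estimator \emph{equivariant} if permuting the classes permutes its output, in distribution. Examples are the separate graphical lasso, the fused graphical lasso, and the global minimizers defining CRF and PCEN, with any tuning parameters. An oracle that knows the true matrices, but not which class has which, is also equivariant. For normal means, nonparametric maximum likelihood competes with oracles of this kind \citep{jiang,saha}. However, its known regret bounds and its standard grid implementation grow exponentially with the dimension.

The closest computational results concern Gaussian mixtures. Implicit moment tensors \citep{liliu,dk} now give polynomial-time density estimators for finite mixtures with a common spherical covariance \citep{tuan} and for finite mixtures of regressions \citep{cao}. These methods use the number of components as a bound on a rank. When the means only lie near a few centers, the algorithm of \citet{gatmiry} takes quasi-polynomial time. For general covariances, the exponent in the running time grows with the number of components \citep{chen}, as it must for statistical query algorithms that see one observation at a time \citep{dks}. In our setting, all $C$ matrices may be distinct, and their scales may differ without limit.

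In this article, we answer both questions when the number of classes is large. We construct a polynomial-time estimator $\hat{\bf\Omega}$, which needs no tuning, such that
\begin{equation}\label{main}
\Risk(\hat{\bf\Omega})\le\Risk(\check{\bf\Omega})+1/N\quad\text{for every equivariant }\check{\bf\Omega},
\end{equation}
where $N$ is a fixed positive power of $\min(C,e^n)$. The inequality holds at every configuration that can be split into $Q$ clusters of diameter $r$ with $2npQe^{nr^2}\le N$. Its leading constant is one, and $n$ may be logarithmic in $p$ and $Q$. We know of no earlier polynomial-time guarantee of this kind for precision matrices, even up to a constant factor. The result is theoretical: the exponents are large, and it says nothing about a handful of classes.

\section{Joint estimation with empirical Bayes fusion}

\subsection{Methods}

For positive definite $A$ and $B$, let $d(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F$ and $\bar d=\min(d,1)$. The metric $d$ is unchanged by inversion and by linear changes of variables \citep[Chapter 6]{bhatia}. All diameters refer to $d$. Let $G$ be the empirical distribution of $\Sigma_1,\ldots,\Sigma_C$, and define
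$$
w_c(r)=G\{\Sigma:d(\Sigma,\Sigma_c)\le r\},\qquad h_c=\min_{r\ge0}\left\{nr^2-\log w_c(r)\right\},\qquad \Qe=\frac1C\sum_{c=1}^Ce^{h_c}.
$$
We call $\Qe$ the \emph{effective number of clusters}. If $D_1,\ldots,D_Q$ is a partition into clusters of diameter at most $r$, then $w_c(r)\ge\card(D_q)/C$ for $c\in D_q$. Hence $\Qe\le Qe^{nr^2}$, whatever the cluster sizes.

Both of our estimators start from a list of candidate covariance matrices $V$, with weights $a(V)$ that sum to at most one. Write $\varphi_V$ for the density of a sample of independent ${\rm N}_p(0,V)$ vectors, and $X_c'$ for the first $\lfloor n/2\rfloor$ vectors in $X_c$. The \emph{cluster list estimator} (CL) is
\begin{equation}\label{cl}
\tilde\Omega_c=\tilde V_c^{-1},\qquad \tilde V_c=\argmax_V\ a(V)^4\varphi_V(X_c').
\end{equation}
We say that class $c$ \emph{selects} $\tilde V_c$.

Selection splits $G$ into pieces $G_V$, each concentrated near its candidate. Let
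\begin{equation}\label{fF}
f_V(X)=\int\varphi_\Sigma(X)\,dG_V(\Sigma),\qquad F_V(X)=\int\Sigma\,\varphi_\Sigma(X)\,dG_V(\Sigma).
\end{equation}
The posterior mean of $\Sigma$ under the prior $G$ is $\sum_VF_V/\sum_Vf_V$. The \emph{empirical Bayes fusion estimator} (EBF) is
\begin{equation}\label{ebf}
\hat\Omega_c^{-1}=\sum_V\hat F_V(X_c)\Big/\sum_V\hat f_V(X_c),
\end{equation}
where $\hat f_V$ and $\hat F_V$ estimate \eqref{fF}, and the sums run over candidates near $\tilde V_c$.

\section{Computation}

\subsection{Overview}

We count operations on real numbers, allowing elementary functions, random draws and symmetric eigendecompositions. The letter $K$ and the notation $O(\cdot)$ stand for absolute constants unless stated otherwise. The absolute constants $K_0,t_0,m_0,K_1,K_2,K_3$ are chosen in this order, each sufficiently large. Set
$$
t_+=\lfloor\min(n,\log C)/K_2\rfloor,\qquad \rho=(K_1t_+/n)^{1/2}\le1/200,\qquad N=\min(C,e^n)^{1/K_3}.
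$$
To \emph{draw} a class is to pick one uniformly at random. Every step uses new draws. Thresholds and sample sizes not given below are fixed in the Appendix.

Both algorithms compress tensor powers one factor at a time, following \citet{liliu} and \citet{dk}. Since no rank bound is available, we threshold eigenvalues, as \citet{bakshi} do for quantum states. Suppose that, given a latent variable, $Y_1,Y_2,\ldots\in\mathbb R^{p^2}$ are independent and identically distributed with mean $y$. Let $\iota_j\in\{0,1\}$ be conditionally independent of them. Start from $A_0=1$. At step $j$, put $B_j=A_{j-1}\otimes I_{p^2}$ and estimate
$$
M_j=\E\left\{\iota_j\,(B_jy^{\otimes j})(B_jy^{\otimes j})^T\right\}
$$
by a symmetrized average of independent copies of
\begin{equation}\label{summand}
\iota_j\,B_j(Y_1\otimes\cdots\otimes Y_j)\{B_j(Y_{j+1}\otimes\cdots\otimes Y_{2j})\}^T.
\end{equation}
Set $A_j=P_jB_j$, where the rows of $P_j$ are orthonormal eigenvectors of the estimate for the eigenvalues above $2\tau$. The maps $A_j$ and $B_j$ have orthonormal rows. They are applied to product tensors recursively and are never stored in full.

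Let $e_j=(B_j^TB_j-A_j^TA_j)y^{\otimes j}$. Telescoping gives
\begin{equation}\label{tele}
y^{\otimes j}=A_j^TA_jy^{\otimes j}+\sum_{i=1}^je_i\otimes y^{\otimes(j-i)}.
\end{equation}
If $M_j$ is estimated to within $\tau$ in spectral norm, then its quadratic form is at least $\tau$ on retained unit vectors and at most $3\tau$ on discarded ones. Therefore
\begin{equation}\label{compress}
{\rm rank}(A_j)\le\tr(M_j)/\tau,\qquad \E(\iota_je_je_j^T)\preceq3\tau I.
\end{equation}
A run is abandoned if a rank exceeds the bound obtained for it in the Appendix.

\subsection{Cluster list algorithm}

Fix integers $t\ge t_0+\log(np)$ and $m\ge m_0$ with $18tm\le n$. Call a matrix $\Sigma_0$ \emph{heavy} if the ball $\Ball=\{\Sigma:d(\Sigma,\Sigma_0)\le m^{-1/2}\}$ has $G(\Ball)\ge e^{-t}$. Three nested routines find the heavy matrices. The first, ${\rm Refine}(V)$, improves a rough approximation $V$.

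\begin{enumerate}
\item Cut each drawn class into $18t$ blocks of $m$ vectors. A block with second moment matrix $S$ gives $\xi=(\sqrt m/40)\VEC(V^{-1/2}SV^{-1/2})$. For a pair of classes, let the vectors $Y$ be the blockwise differences of their $\xi$'s.
\item Run $t$ compression steps on drawn pairs. Set $\iota_j=1$ if the pair \emph{passes test $j$}, meaning that eight independent copies of
$$
Z_j=\left\langle B_j(Y_1\otimes\cdots\otimes Y_j),\ B_j(Y_{j+1}\otimes\cdots\otimes Y_{2j})\right\rangle
$$
all have absolute value at most $b$. The tests use the first $16t$ blocks, and \eqref{summand} uses the rest.
\item Draw an anchor class and many other classes. Keep those that pass all $t$ tests when paired with the anchor. Return the average of $S$ over their last blocks, or $V$ if the run yields no positive definite matrix.
\end{enumerate}

The tests keep $\tr(M_j)$ small, however many distant classes there are. Meanwhile, for nearby classes, $Z_j$ grows only like the square root of the current dimension. A similar square-root gain drives the dimension reduction of \citet{dikp}.

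The second routine, ${\rm Path}(U)$, lowers a ridge term, in the spirit of recursive preconditioning \citep{kamath}. Start with the list $\{U\}$ and let $\ell_0=\lceil e^{3t}\rceil$. For $j=1,\ldots,J$, add independent ${\rm N}_p(0,2^{-j}U)$ noise to all data used in the following two steps.

\begin{enumerate}
\item Run Refine $\ell_0$ times on each matrix in the list.
\item Draw $\ell_0$ classes. Let each choose one of the results by maximum likelihood on $tm$ vectors. Their choices form the new list.
\end{enumerate}

The third routine removes all dependence on the condition number. Like the filtered fit of \citet{cao}, it can cross many scales in one step. Start with an empty set $\mathcal D$ of directions and an empty pool, and repeat the following round $\ell_3$ times.

\begin{enumerate}
\item Take vectors $x_0,\ldots,x_{\ell_1}$, each from a newly drawn class. Keep $x_i$, $i\ge1$, if $|v^Tx_i|\le\Gamma^2|v^Tx_0|$ for all $v\in\mathcal D$. Let $U$ be the sum of $x_ix_i^T$ over the kept vectors.
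\item If $U$ is nonsingular, run ${\rm Path}(U)$. For each $V$ in its final list, add $V$ to the pool and add a minimizer of $v^TVv/v^TUv$ to $\mathcal D$.
\end{enumerate}

Finally, run Refine $\ell_0$ times on each matrix in the pool, and call the resulting list $\mathcal L_{t,m}$. The candidates in \eqref{cl} are the entries of all these lists with $t\le t_+$. An entry of $\mathcal L_{t,m}$ has weight $a(V)=e^{-(K_0+2)t}$. If there are no candidates, CL returns $I$.

\subsection{Empirical Bayes fusion algorithm}\label{sec:ebf}

Let $\mathcal V$ be the set of candidates with $a(V)\ge\exp(-K_1\lceil3\log N\rceil)$. For each $V\in\mathcal V$, change variables so that $V=I$ and proceed as follows, with a degree $k$ of order $\log N$.

\begin{enumerate}
\item Draw classes, and set every $\iota_j$ to the indicator that the class selects $V$. Cut its last $\lfloor n/2\rfloor$ vectors into $2k+2$ equal blocks, each giving $Y=\sqrt{n/k}\,\VEC(S-I)$. Run $k+1$ compression steps.
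\item For $0\le j\le k+1$, let $\hat T_j$ be $A_j^T$ times an average of new copies of $\iota_jA_j(Y_1\otimes\cdots\otimes Y_j)$.
\item Given $X=(x_1,\ldots,x_n)$, generate independent $z_i\sim{\rm N}_p(0,I)$ and put
$$
W=\frac12\sqrt{\frac kn}\sum_{i=1}^n\VEC\{(x_i+{\rm i}z_i)(x_i+{\rm i}z_i)^T\},\qquad
\hat f_V(X)=\varphi_I(X)\sum_{j=0}^k\frac{\gamma_j}{j!}\,{\rm ave}\,{\rm Re}\langle\hat T_j,W^{\otimes j}\rangle.
$$
Here ${\rm i}^2=-1$, and the average is over repetitions of the $z_i$. The matrix $\hat F_V(X)-\hat f_V(X)I$ is $\sqrt{k/n}$ times the same expression with $\hat T_{j+1}$ in place of $\hat T_j$, its last factor left free and symmetrized.
\end{enumerate}

The multiplier $\gamma_j$ is the sum of the coefficients of $u^0,\ldots,u^k$ in $\psi(u)^j$, where
$$
\psi(u)=-\alpha\log\{1-(1-e^{-1/\alpha})u\},\qquad \alpha=(32K_1)^{-1/2}.
$$
This map appears in \citet{barvinok}. The idea of combining conformal summation with a cover whose radius depends on the weight is due to \citet{tuan}. The sums in \eqref{ebf} run over $V\in\mathcal V$ with $d(V,\tilde V_c)\le2\rho$. If $N<2np$, or if \eqref{ebf} yields no positive definite matrix, EBF returns the CL estimate.

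\subsection{Risk analysis}

We first state the guarantees for the individual steps. All proofs are in the Appendix. In the lemmas, each draw is understood to return new data from a covariance matrix with law $G$. The first lemma is a form of the argument of \citet{barron}.

\begin{lemma}\label{select}
Let $X$ consist of $n'$ independent ${\rm N}_p(0,\Sigma)$ vectors. Let $\tilde V$ maximize $a(V)^4\varphi_V(X)$ over a fixed list of total weight at most one. For every entry $V$ with $d(V,\Sigma)\le1/4$,
$$
\E\left[a(\tilde V)^{-1/2}\exp\{n'\bar d^2(\tilde V,\Sigma)/40\}\right]\le a(V)^{-1}\exp\{n'd^2(V,\Sigma)\}.
$$
\end{lemma}

The next two lemmas place no restriction on the covariance matrices outside $\Ball$.

\begin{lemma}\label{refine}
${\rm Refine}(V)$ uses $e^{O(t)}$ draws and operations. If $\Sigma_0$ is heavy and $V/4\preceq\Sigma_0\preceq4V$, its output is within distance $K_0m^{-1/2}$ of $\Sigma_0$ with probability at least $e^{-t}/2$.
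\end{lemma}

\begin{lemma}\label{list}
The size of $\mathcal L_{t,m}$, and the numbers of draws and operations that produce it, are at most $e^{K_0t}$. For each heavy $\Sigma_0$, the list has an entry within distance $K_0m^{-1/2}$ of $\Sigma_0$ with probability at least $1-e^{-t}$.
\end{lemma}

The fourth lemma needs no bound on the number of support points.

\begin{lemma}\label{local}
Fix $K'\ge1$. Let $G_I$ be a finitely supported measure of mass at most one on the matrices $\Sigma$ with $\|\Sigma-I\|_F\le1/8$, and suppose that
$$
\int\exp(4\alpha^2n\|\Sigma-I\|_F^2)\,dG_I\le N^3.
$$
Suppose that $G_I$ is the law of a drawn covariance matrix on the event $\iota_j=1$, and that $N\ge2np$ and $n\ge K\log N$. Then the algorithm of Section \ref{sec:ebf} uses $N^{O(1)}$ draws and operations, and with probability at least $1-N^{-K'}$,
$$
\E_z\int\left(|\hat f_I-f_I|+\|\hat F_I-F_I\|_F\right)dX\le N^{-K'}.
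$$
Here the constants depend only on $\alpha$ and $K'$.
\end{lemma}

Our first theorem bounds the error of each class in terms of its own neighborhood.

\begin{theorem}\label{thm:cl}
CL is computable in time polynomial in $n$, $p$ and $C$. For every configuration, every class $c$ and every $r\ge0$ with $C\ge\{2np/w_c(r)\}^K$,
$$
\E L(\tilde\Omega_c,\Omega_{*c})\le K\left[r^2+\frac{\log\{2np/w_c(r)\}}n\right].
$$
If $C\ge(2npQ)^K$, then for every partition $D_1,\ldots,D_Q$ of the classes,
$$
\Risk(\tilde{\bf\Omega})\le K\left\{\frac1C\sum_{q=1}^Q\frac1{\card(D_q)}\sum_{c,c'\in D_q}d^2(\Omega_{*c},\Omega_{*c'})+\frac{\log(2npQ)}n\right\}.
$$
\end{theorem}

The first term in the last bound is the penalty \eqref{fusion} per class, evaluated at the true matrices in the invariant metric. Thus CL competes with the best partition without searching over partitions. Our main result removes the constant factor.

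\begin{theorem}\label{thm:ebf}
EBF is computable in time polynomial in $n$, $p$ and $C$. Let $N=\min(C,e^n)^{1/K_3}$. At every configuration of positive definite matrices with $2np\,\Qe\le N$,
$$
\Risk(\hat{\bf\Omega})\le\inf_{\check{\bf\Omega}\ {\rm equivariant}}\Risk(\check{\bf\Omega})+\frac1N.
$$
\end{theorem}

This gives \eqref{main}. The infimum is taken after the configuration is fixed, so the competitor may depend on the true matrices. For $Q$ clusters of diameter $r$, one competitor chooses by maximum likelihood among one true matrix from each cluster. Lemma \ref{select} and Jensen's inequality then give, under the condition of Theorem \ref{thm:ebf},
$$
\Risk(\hat{\bf\Omega})\le40\{r^2+\log(Q)/n\}+1/N.
$$
Our last theorem shows that the term $\log(Q)/n$ is needed. It also shows that a guarantee like \eqref{main} requires $nC$ to be exponential in $nr^2$.

\begin{theorem}\label{thm:lower}
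The following hold for every estimator.
\begin{enumerate}
\item If $Q\ge4$ and $p\ge K\log Q$, its risk is at least $\min\{1,\log(Q)/n\}/K$ at some configuration with at most $Q$ distinct matrices.
\item If $r\le1$ and $K\log(2nC)\le nr^2\le p/K$, then at some configuration of diameter at most $r$, its risk exceeds the infimum in Theorem \ref{thm:ebf} by at least $r^2/K$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem[Bakshi et al.(2025)]{bakshi} Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., and Tang, E. (2025), ``Learning the closest product state,'' \emph{STOC}.
\bibitem[Barron and Cover(1991)]{barron} Barron, A., and Cover, T. (1991), ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inform. Theory}, 37.
\bibitem[Barvinok(2016)]{barvinok} Barvinok, A. (2016), \emph{Combinatorics and Complexity of Partition Functions}, Springer.
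\bibitem[Bhatia(2007)]{bhatia} Bhatia, R. (2007), \emph{Positive Definite Matrices}, Princeton University Press.
\bibitem[Cai et al.(2016)]{cai} Cai, T., Li, H., Liu, W., and Xie, J. (2016), ``Joint estimation of multiple high-dimensional precision matrices,'' \emph{Statist. Sinica}, 26.
\bibitem[Cao et al.(2027)]{cao} Cao, Y., Qi, H., and Wang, H. (2027), ``Learning mixtures of linear regressions in polynomial time,'' arXiv:2612.50967.
\bibitem[Carbery and Wright(2001)]{cw} Carbery, A., and Wright, J. (2001), ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math. Res. Lett.}, 8.
\bibitem[Chen and Kalavasis(2026)]{chen} Chen, S., and Kalavasis, A. (2026), ``Learning Gaussian mixture models using PSD density fitting,'' arXiv:2612.38154.
\bibitem[Danaher et al.(2014)]{danaher} Danaher, P., Wang, P., and Witten, D. (2014), ``The joint graphical lasso for inverse covariance estimation across multiple classes,'' \emph{J. R. Stat. Soc. B}, 76.
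\bibitem[Diakonikolas et al.(2025)]{dikp} Diakonikolas, I., Iakovidis, G., Kane, D., and Pittas, T. (2025), ``Efficient multivariate robust mean estimation under mean-shift contamination,'' \emph{ICML}.
\bibitem[Diakonikolas and Kane(2025)]{dk} Diakonikolas, I., and Kane, D. (2025), ``Implicit high-order moment tensor estimation and learning latent variable models,'' \emph{FOCS}, arXiv:2411.15669.
\bibitem[Diakonikolas et al.(2017)]{dks} Diakonikolas, I., Kane, D., and Stewart, A. (2017), ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{FOCS}.
\bibitem[Duan and Wang(2023)]{duan} Duan, Y., and Wang, K. (2023), ``Adaptive and robust multi-task learning,'' \emph{Ann. Statist.}, 51.
\bibitem[Gatmiry et al.(2024)]{gatmiry} Gatmiry, K., Kelner, J., and Lee, H. (2024), ``Learning mixtures of Gaussians using diffusion models,'' arXiv:2404.18869.
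\bibitem[Greenshtein and Ritov(2009)]{gr} Greenshtein, E., and Ritov, Y. (2009), ``Asymptotic efficiency of simple decisions for the compound decision problem,'' \emph{IMS Lecture Notes Monogr. Ser.}, 57.
\bibitem[Guo et al.(2011)]{guo} Guo, J., Levina, E., Michailidis, G., and Zhu, J. (2011), ``Joint estimation of multiple graphical models,'' \emph{Biometrika}, 98.
\bibitem[Han and Niles-Weed(2024)]{han} Han, Y., and Niles-Weed, J. (2024), ``Approximate independence of permutation mixtures,'' arXiv:2408.09341.
\bibitem[Jiang and Zhang(2009)]{jiang} Jiang, W., and Zhang, C.-H. (2009), ``General maximum likelihood empirical Bayes estimation of normal means,'' \emph{Ann. Statist.}, 37.
\bibitem[Kamath et al.(2019)]{kamath} Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019), ``Privately learning high-dimensional distributions,'' \emph{COLT}.
\bibitem[Kong et al.(2020)]{kong} Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. (2020), ``Meta-learning for mixed linear regression,'' \emph{ICML}.
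\bibitem[Li and Liu(2022)]{liliu} Li, J., and Liu, A. (2022), ``Clustering mixtures with almost optimal separation in polynomial time,'' \emph{STOC}, arXiv:2112.00706.
\bibitem[Ma and Michailidis(2016)]{ma} Ma, J., and Michailidis, G. (2016), ``Joint structural estimation of multiple graphical models,'' \emph{J. Mach. Learn. Res.}, 17.
\bibitem[Price et al.(2015)]{price15} Price, B., Geyer, C., and Rothman, A. (2015), ``Ridge fusion in statistical learning,'' \emph{J. Comput. Graph. Statist.}, 24.
\bibitem[Price et al.(2020)]{pms} Price, B., Molstad, A., and Sherwood, B. (2020), ``Estimating multiple precision matrices with cluster fusion regularization,'' arXiv:2003.00371.
\bibitem[Robbins(1951)]{robbins} Robbins, H. (1951), ``Asymptotically subminimax solutions of compound statistical decision problems,'' \emph{Proc. Second Berkeley Symp.}
\bibitem[Saegusa and Shojaie(2016)]{saegusa} Saegusa, T., and Shojaie, A. (2016), ``Joint estimation of precision matrices in heterogeneous populations,'' \emph{Electron. J. Stat.}, 10.
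\bibitem[Saha and Guntuboyina(2020)]{saha} Saha, S., and Guntuboyina, A. (2020), ``On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising,'' \emph{Ann. Statist.}, 48.
\bibitem[Tuan and Hiep(2026)]{tuan} Tuan, D. N., and Hiep, D. Q. (2026), ``Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures,'' arXiv:2611.36890.
\bibitem[Zhu et al.(2014)]{zhu} Zhu, Y., Shen, X., and Pan, W. (2014), ``Structural pursuit over multiple undirected graphs,'' \emph{J. Amer. Statist. Assoc.}, 109.
\end{thebibliography}

\section{Appendix}

\subsection{Properties of the metric}

Let $e^{\lambda_1},\ldots,e^{\lambda_p}$ be the eigenvalues of $B^{-1}A$, so that $d^2=d^2(A,B)=\sum_i\lambda_i^2$. Scalar inequalities in the $\lambda_i$ give the following, for samples of size $n$:
\begin{align}
&\bar d^2/3\le L(B^{-1},A^{-1})\le\bar d^2,\quad\text{with the truncation in $L$ inactive if }d\le1;\label{loss}\\
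&d/2\le\|B^{-1/2}AB^{-1/2}-I\|_F\le2d\quad\text{if $d\le1$ or this norm is at most }1/2;\label{frob}\\
&\textstyle\int\sqrt{\varphi_A\varphi_B}=\prod_i\cosh(\lambda_i/2)^{-n/2}\le e^{-n\bar d^2/20};\label{affinity}\\
&\textstyle\int\varphi_A^2/\varphi_B=\prod_i\{1-(e^{\lambda_i}-1)^2\}^{-n/2}\le e^{nd^2}\quad\text{if }d\le1/4.\label{chi}
\end{align}
Moreover, $d$ is the geodesic distance for the length element $\|A^{-1/2}\dot AA^{-1/2}\|_F$. This element does not increase when a fixed $U\succeq0$ is added to $A$, so
\begin{equation}\label{contract}
d(A+U,B+U)\le d(A,B).
\end{equation}

\subsection{Proof of Lemma \ref{select}}

\begin{proof}
Let $Z=\sum_Ua(U)e^{n'\bar d^2(U,\Sigma)/20}(\varphi_U/\varphi_\Sigma)^{1/2}$, where the sum is over the list. By \eqref{affinity}, $\E Z\le1$. Keep only the term $U=\tilde V$ and use $a(\tilde V)^2\varphi_{\tilde V}^{1/2}\ge a(V)^2\varphi_V^{1/2}$. This gives
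$$
a(\tilde V)^{-1/2}e^{n'\bar d^2(\tilde V,\Sigma)/40}\le a(V)^{-1}Z^{1/2}(\varphi_\Sigma/\varphi_V)^{1/4}.
$$
H\"older's inequality and \eqref{chi} finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{refine}}

\begin{proof}
Take $V=I$ and put $w=e^{-t}$. Let $\mu_\Sigma$ be the mean of $\xi$ for a class with covariance $\Sigma$, and let $\mu_0=\mu_{\Sigma_0}$. For $\Sigma\in\Ball$ we have $\Sigma\preceq4eI$ and $\|\Sigma-\Sigma_0\|_F\le8m^{-1/2}$. Hence
\begin{equation}\label{inlier}
\E(\xi-\mu_0)(\xi-\mu_0)^T\preceq\{2(4e)^2+64\}I/1600\preceq I/4.
\end{equation}
For a pair $\omega=(\Sigma,\Sigma')$, let $y=\mu_\Sigma-\mu_{\Sigma'}$ and $\Xi=\E(YY^T\mid\omega)$. Let $\pi_j(\omega)$ be the probability of passing test $j$, and $\pi(\omega)$ that of passing all tests. With $s_j=\|B_j\Xi^{\otimes j}B_j^T\|_F$, we have
$$
\E(Z_j^2\mid\omega)=s_j^2,\qquad \|B_jy^{\otimes j}\|^2\le s_j.
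$$

\emph{Step 1: pairs with large $s_j$ rarely pass.} We use the inequality of \citet{cw}: a nonzero, nonnegative polynomial $g$ of degree at most four in normal variables satisfies $\Pr(g\le\epsilon\E g)\le K\epsilon^{1/4}$ for all $\epsilon>0$. Integration gives $\E g^{-1/8}\le\kappa(\E g)^{-1/8}$ for an absolute constant $\kappa\ge1$.

Fix $\omega$ with $s_j>0$. The variable $g_i=\E(Z_j^2\mid Y_1,\ldots,Y_i)$ is a nonnegative quadratic form in $Y_i$, and $Y_i$ is quadratic in normal variables. Hence $\E(g_i^{-1/8}\mid Y_1,\ldots,Y_{i-1})\le\kappa g_{i-1}^{-1/8}$. Iterating over $i\le2j$ gives $\E|Z_j|^{-1/4}\le\kappa^{2t}s_j^{-1/4}$. Markov's inequality, applied to each of the eight copies, yields
\begin{equation}\label{small}
\pi_j(\omega)s_j^2\le\beta^2,\qquad \beta=\kappa^{8t}b.
\end{equation}

\emph{Step 2: the compression stays small.} Choose
$$
\tau=w^3/(360t^2),\qquad b=160\,t\,p^2\kappa^{8t}/\tau.
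$$
Both $b$ and $1/\tau$ are $e^{O(t)}$. By \eqref{small}, $\tr(M_j)\le\E(\pi_js_j)\le\beta$. The mean squared Frobenius norm of \eqref{summand} is
$$
\E\left[\pi_j\{\tr(B_j\Xi^{\otimes j}B_j^T)\}^2\right]\le{\rm rank}(B_j)\,\beta^2.
$$
Now use Chebyshev's inequality, \eqref{compress} and induction on $j$. With $e^{O(t)}$ draws and probability at least $0.9$, every $M_j$ is estimated to within $\tau$ and every $B_j$ has rank at most $p^2\beta/\tau$. We fix such an outcome.

If $\omega\in\Ball^2$, then $\Xi\preceq I$ by \eqref{inlier}, so $s_j^2\le p^2\beta/\tau$. Such a pair fails some test with probability at most $8tp^2\beta/(\tau b^2)=1/20$.

\emph{Step 3: passing pairs are close in each fixed direction.} Let $u$ be a unit vector and $R\ge1$. Take the inner product of \eqref{tele}, for $j=t$, with $u^{\otimes t}$, and divide by $(u^Ty)^{t-1}$. When $|u^Ty|\ge R$, this gives
$$
|u^Ty|\le R^{1-t}\|A_ty^{\otimes t}\|+\sum_{j=1}^t|\langle u^{\otimes j},e_j\rangle|.
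$$
Since $\pi\le\pi_j$, \eqref{compress} and Minkowski's inequality imply
\begin{equation}\label{direction}
\left[\E\left\{\pi\,(u^Ty)^2\,1(|u^Ty|\ge R)\right\}\right]^{1/2}\le R^{1-t}\sqrt\beta+t\sqrt{3\tau}\le3t\sqrt\tau.
\end{equation}
The last step holds for a large absolute constant $R$, because $\beta/\tau=e^{O(t)}$.

\emph{Step 4: the anchor.} Condition on the anchor's covariance lying in $\Ball$, an event of probability at least $w$. Let $\Theta$ denote its covariance and its test blocks. Let $\pi(\Sigma,\Theta)$ be the probability that a class with covariance $\Sigma$ is kept. Define
$$
\bar\pi(\Sigma)=\E_\Theta\pi(\Sigma,\Theta),\qquad m_\Theta=\int\pi(\Sigma,\Theta)\,dG,\qquad \chi_\Theta=\int\frac{\pi(\Sigma,\Theta)^2}{\bar\pi(\Sigma)}\,dG.
$$
By Step 2 and Markov's inequality, $m_\Theta\ge w/2$ with probability at least $0.9$. Since $\E\chi_\Theta\le1$, we also have $\chi_\Theta\le10$ with probability at least $0.9$.

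Let $g_u(\Sigma)=\{|u^T(\mu_\Sigma-\mu_0)|-R-1\}_+$. The anchor's mean is within $1/2$ of $\mu_0$, so \eqref{direction} gives $\int\bar\pi g_u^2\,dG\le9t^2\tau/w$ for every unit $u$. This bound does not involve $\Theta$. On the two events above, the Cauchy--Schwarz inequality therefore gives, for all $u$ at once,
$$
\int\pi(\Sigma,\Theta)g_u(\Sigma)\,dG\le(90t^2\tau/w)^{1/2}=w/2\le m_\Theta.
$$
So the expectation of $\xi$ from the last block of a kept class is within $R+2$ of $\mu_0$.

It remains to bound the sampling error. We have $\tr\Xi\le ps_1$, so \eqref{inlier} and \eqref{small} give
$$
\E_\Theta\int\pi(\Sigma,\Theta)\,\E_\Sigma\|\xi-\mu_0\|^2\,dG\le w^{-1}\E\{\pi_1(2\tr\Xi+p^2)\}=e^{O(t)}.
$$
By Markov's and Chebyshev's inequalities, $e^{O(t)}$ draws put the average of the kept $\xi$'s within one of its expectation, except with further probability $0.2$. The failure probabilities in Steps 2 and 4 total $1/2$. Otherwise the output is within $40(R+3)m^{-1/2}$ of $\Sigma_0$ in Frobenius norm. Since $\Sigma_0\succeq I/4$ and $m\ge m_0$, \eqref{frob} completes the proof.
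\end{proof}

\subsection{Proof of Lemma \ref{list}}

\begin{proof}
Put $w=e^{-t}$ and choose, in this order,
$$
\ell_1=\lceil Kp^2/w^2\rceil,\qquad \ell_2=40p\ell_1,\qquad \ell_3=\lceil12\ell_2/w^2\rceil,\qquad \Gamma=K\ell_0\ell_1\ell_3.
$$
Let $J$ be the least integer for which $\lambda=2^{-J}$ satisfies $8\lambda\ell_1\ell_2\Gamma^6<1$. Then $J=O(t)$, and all counts are $e^{O(t)}$.

\emph{Step 1: the path.} Suppose $\Sigma_0\preceq U$, and write $\Sigma^{(j)}=\Sigma_0+2^{-j}U$. We claim that, with probability at least $0.9$, the $j$th list has an entry $V$ with $V/2\preceq\Sigma^{(j)}\preceq2V$ for each $j\le J$. This is clear for $j=0$.

If it holds for $j-1$, that entry is within a factor four of $\Sigma^{(j)}$. By \eqref{contract}, $\Sigma^{(j)}$ is heavy for the noisy classes. By Lemma \ref{refine}, some run of Refine comes within $K_0m^{-1/2}$ of $\Sigma^{(j)}$, except with probability $e^{-\ell_0w/2}$.

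Now apply Lemma \ref{select}, with weights $\ell_0^{-2}$, to a class from $\Ball$. With probability at least $1/2$, the value of $\bar d^2$ between its choice and its noisy covariance is at most
$$
40\left\{\frac{(K_0+1)^2}m+\frac{\log(2\ell_0^2)}{tm}\right\}\le\frac1{16}.
$$
That choice is within distance $\log2$ of $\Sigma^{(j)}$, as required. The total failure probability is at most $2Je^{-\ell_0w/2}\le0.1$.

\emph{Step 2: exceptional vectors.} Let $\nu$ be the law of one vector from a drawn class, and let $\sigma(v)^2=v^T\Sigma_0v$. At the start of a round, define
$$
\mathcal K=\{x:|v^Tx|\le\Gamma^3\sigma(v)\text{ for all }v\in\mathcal D\}.
$$
Let $y_0,\ldots,y_{\ell_2}$ be independent copies of $x1(x\in\mathcal K)$, where $x\sim\nu$. Call a point $x$ \emph{exceptional} if, for some $v$,
$$
\Pr\left(|v^Ty_1|\ge|v^Tx|/\sqrt{\ell_2}\right)<1/(2\ell_2).
$$
If $y_0$ is exceptional, then with conditional probability at least $1/2$ its leverage $\sup_v(v^Ty_0)^2/\sum_{i\ge0}(v^Ty_i)^2$ is at least $1/2$. The leverages are exchangeable and sum to at most $p$. So $y_0$ is exceptional with probability at most $4p/\ell_2=0.1/\ell_1$.

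\emph{Step 3: one round.} With probability at least $w$, $x_0$ comes from $\Ball$. Given this, each of the following fails with probability at most $0.1$.
\begin{enumerate}
\item[(a)] Every $x_i$ from $\Ball$ has $\Gamma^{-1}\le|v^Tx_i|/\sigma(v)\le\Gamma$ for all $v\in\mathcal D$. Indeed, each ratio falls outside this range with probability $O(1/\Gamma)$, and $\card(\mathcal D)\le\ell_0\ell_3$.
\item[(b)] The sum of $x_ix_i^T$ over the $x_i$, $i\ge1$, from $\Ball$ is at least $\Sigma_0$. To see this, take $\Sigma_0=I$ and apply Chebyshev's inequality. Each $x_ix_i^T1(x_i\text{ from }\Ball)$ has mean at least $wI/e$ and mean squared norm $O(p^2)$.
\item[(c)] No $x_i\in\mathcal K$ with $i\ge1$ is exceptional.
\end{enumerate}
By (a), all vectors from $\Ball$ are kept, and all kept vectors lie in $\mathcal K$. By (b), $\Sigma_0\preceq U$, so Step 1 applies. Call the round \emph{successful} if $x_0$ comes from $\Ball$, (a)--(c) hold, and Path returns some $V$ within a factor two of $\Sigma_0+\lambda U$. Given the past, a round is successful with probability at least $w/2$.

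Consider a successful round. If $\lambda U\preceq\Sigma_0$, then $V$ is within a factor four of $\Sigma_0$. Otherwise the direction $v$ added for $V$ has $v^TVv\le4\lambda v^TUv$. Then, for some kept $x_i$,
$$
\sigma(v)^2\le2v^TVv\le8\lambda\ell_1(v^Tx_i)^2,
$$
and hence $|v^Tx_i|/\sqrt{\ell_2}>\Gamma^3\sigma(v)$. By (c), adding $v$ lowers $\nu(\mathcal K)$ by at least $1/(2\ell_2)$. This can happen at most $2\ell_2$ times.

The expected number of rounds needed for $2\ell_2+1$ successes is at most $6\ell_2/w$. So, except with probability $w/2$, the pool contains a matrix within a factor four of $\Sigma_0$. The final runs of Refine on it all fail with probability at most $e^{-\ell_0w/2}\le w/2$.
\end{proof}

\subsection{Proof of Lemma \ref{local}}

\begin{proof}
Write $\Delta=\Sigma-I$, $y=\sqrt{n/k}\,\VEC\Delta$ and $T_j=\int y^{\otimes j}dG_I$. We take $k$ to be a large multiple of $\log N$. The hypothesis on $n$ then allows us to assume $8(k+1)\le n$.

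\emph{Step 1: summation.} Extend $\varphi_{I+z\Delta}$ analytically to complex $z$ with $|{\rm Re}\,z|\le2$. If $\sigma_1,\ldots,\sigma_p$ are the eigenvalues of $I+z\Delta$, then ${\rm Re}\,\sigma_i\ge1/2$ and
$$
\int|\varphi_{I+z\Delta}|\,dX=\prod_i\left(\frac{|\sigma_i|}{{\rm Re}\,\sigma_i}\right)^{n/2}\le\exp\{n({\rm Im}\,z)^2\|\Delta\|_F^2\}.
$$
So $\Phi(z)=\int\varphi_{I+z\Delta}\,dG_I$ has $L^1$ norm at most $N^3$ when also $|{\rm Im}\,z|\le2\alpha$.

The function $\psi$ maps the disk $|u|\le\varsigma=1+e^{-1/\alpha}$ into this rectangle. It has nonnegative Taylor coefficients, with $\psi(0)=0$ and $\psi(1)=1$. In particular $0\le\gamma_j\le1$. By Cauchy's formula, the $j$th Taylor coefficient of $\Phi\circ\psi$ has $L^1$ norm at most $N^3\varsigma^{-j}$. Let $\Phi_j$ be the Taylor coefficients of $\Phi$. Truncating the series of $\Phi\circ\psi$ at degree $k$ and setting $u=1$ gives
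\begin{equation}\label{sum}
\int\Big|f_I-\sum_{j=0}^k\gamma_j\Phi_j\Big|\,dX\le\frac{N^3\varsigma^{-k}}{\varsigma-1}.
\end{equation}
The same bound holds in Frobenius norm when a factor $\Delta$ is inserted in the integrals against $G_I$. We choose $k$ so that the right side is at most $N^{-K'-3}$.

A normal integral in each eigendirection of $\Delta$ shows that $\varphi_{I+s\Delta}(X)=\varphi_I(X)\,\E_ze^{s\langle y,W\rangle}$ for small $s$. Therefore
$$
\Phi_j(X)=\varphi_I(X)\,\E_z\langle T_j,W^{\otimes j}\rangle/j!.
$$
Inserting $\Delta$ replaces $T_j$ by $\sqrt{k/n}\,T_{j+1}$, with the last factor free.

\emph{Step 2: stability.} Let $X\sim\varphi_I$, so that the vectors $\zeta_i=(x_i+{\rm i}z_i)/\sqrt2$ are standard complex normal. Let $T$ be a real tensor with $2j$ indices in $\{1,\ldots,p\}$. Wick's formula gives
$$
\E\Big|\Big\langle T,\Big(\sum_i\zeta_i\zeta_i^T\Big)^{\otimes j}\Big\rangle\Big|^2=\sum_\sigma\langle T,T^\sigma\rangle\,\langle I_n^{\otimes j},(I_n^{\otimes j})^\sigma\rangle,
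$$
where $\sigma$ runs over permutations of the $2j$ indices. The first factor is at most $\|T\|^2$. The second factors are nonnegative. By the real Wick formula, they sum to $2^jj!\,\E(\chi_n^2)^j=2^jj!\,n(n+2)\cdots(n+2j-2)$. For $j\le k$ it follows that
\begin{equation}\label{stable}
\E\left|\langle T,W^{\otimes j}\rangle/j!\right|^2\le\frac{(6k)^j}{j!}\|T\|^2\le e^{6k}\|T\|^2.
\end{equation}

\emph{Step 3: the tensors.} Each block has at least $n/(Kk)$ vectors. Given $\Sigma$, the vector $Y$ has mean $y$ and second moment matrix at most $(\|y\|^2+K)I$. By hypothesis, $\int e^{4\alpha^2k\|y\|^2}dG_I\le e^{3k}$. Hence there is a known $\Lambda=e^{O(k)}$ with
$$
\int(\|y\|^2+K)^{2k+2}\,dG_I\le\Lambda.
$$
For $j\le k+1$, it follows that $\tr(M_j)\le\Lambda$ and that \eqref{summand} has mean squared norm at most ${\rm rank}(B_j)^2\Lambda$. So a number of draws polynomial in $N^{K'}$, $\Lambda$ and $1/\tau$ suffices for the following, with probability at least $1-N^{-K'}$: \eqref{compress} holds for all $j\le k+1$, and each $A_jT_j$ is estimated to within $\sqrt\tau$.

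For vector-valued functions $e$ and $g$, applying the Cauchy--Schwarz inequality to each coordinate of $g$ gives
$$
\Big\|\int e\otimes g\,dG_I\Big\|^2\le\Big\|\int ee^T\,dG_I\Big\|_2\int\|g\|^2\,dG_I.
$$
Thus a spectral bound on the residuals suffices, even if their total variance is large. Integrating \eqref{tele} and using \eqref{compress}, we obtain
$$
\|\hat T_j-T_j\|\le(k+2)\sqrt{3\tau\Lambda}.
$$

By \eqref{stable}, a choice $\tau=e^{-O(k)}$ makes the $L^1$ effect of replacing all $T_j$ by $\hat T_j$ at most $N^{-K'-3}$ in each of the two series. Also $\|\hat T_j\|\le\sqrt\Lambda+1$. So, again by \eqref{stable}, averaging $e^{O(k)}$ copies of $W$ in place of $\E_z$ costs at most $N^{-K'-3}$ in expectation. Finally, $F_I=f_II+\int\Delta\varphi_\Sigma\,dG_I$ and $\|I\|_F\le\sqrt N$. Adding the errors proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cl}}

For large $K_2$ and $K_3$, Lemmas \ref{list} and \ref{local} show that both estimators run in polynomial time and make at most $C^{1/4}$ draws. Consider the experiment in which every draw returns new data, independent of $X_c$. It can be coupled to agree with the actual experiment unless class $c$ is drawn or some class is drawn twice. This has probability at most $C^{-1/2}$. Since $L\le1$, we may work in that experiment, here and in the next proof, at a cost of $C^{-1/2}$ in the risk.

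\begin{proof}
The weights sum to at most $\sum_tne^{-2t}\le1$. Put
$$
t=\lceil t_0+\log\{np/w_c(r)\}\rceil,\qquad m=\lfloor\min\{n/(18t),r^{-2}\}\rfloor.
$$
If $m<K_2$, the claimed bound exceeds one for large $K$. Otherwise $m\ge m_0$, the hypothesis on $C$ gives $t\le t_+$, and $\Sigma_c$ is heavy. Except with probability $e^{-t}\le1/n$, the list $\mathcal L_{t,m}$ has an entry within $K_0m^{-1/2}\le1/4$ of $\Sigma_c$. Lemma \ref{select} and Jensen's inequality then give $\E\bar d^2(\tilde V_c,\Sigma_c)=O(1/m+t/n)$. With \eqref{loss}, this proves the first bound.

For the second bound, clusters with fewer than $C/(nQ)$ classes contribute at most $1/n$ in total. For $c$ in any other cluster $D_q$, let $r^2$ be twice the average of $d^2(\Sigma_c,\Sigma_{c'})$ over $c'\in D_q$. Markov's inequality gives $w_c(r)\ge1/(2nQ)$. Apply the first bound, average over $c$, and increase $K$.
\end{proof}

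\subsection{Proof of Theorem \ref{thm:ebf}}

\begin{proof}
No $O(\cdot)$ constant below depends on $K_3$. We have $N\ge2n\ge2K_3\log2$. So, by increasing $K_3$, we can make $N$, $t_+/\log N$ and $\log C/\log N$ exceed any given constant. It therefore suffices to prove the theorem with $O(N^{-2})$ in place of $1/N$. Let $c$ be uniform, and write $\Sigma$, $X$ and $\tilde V$ for $\Sigma_c$, $X_c$ and $\tilde V_c$.

\emph{Step 1: tails of the selection.} Let $t$ be an integer in $[2\log N,t_+]$. Markov's inequality gives $\Pr(h_c>t)\le\Qe e^{-t}$. If $h_c\le t$, then $\Sigma$ is heavy for $m=\lfloor n/(18t)\rfloor$. Lemmas \ref{list} and \ref{select}, followed by Markov's inequality, give
\begin{equation}\label{tail}
\Pr\left\{h_c>t,\ \text{or }nd^2(\tilde V,\Sigma)>K_1t,\ \text{or }a(\tilde V)<e^{-K_1t}\right\}\le(\Qe+2)e^{-t}\le Ne^{-t}.
\end{equation}
Here $\bar d$ may be replaced by $d$ because $K_1t/n\le\rho^2<1$.

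Given the lists, let $G_V$ be the law of $\Sigma$ restricted to the event $\{\tilde V=V,\ d(V,\Sigma)\le\rho\}$. Define $f_V$ and $F_V$ by \eqref{fF} with this $G_V$. Summing \eqref{tail} over $t$ shows that
$$
\E\sum_V\int\exp\{nd^2(V,\Sigma)/(2K_1)\}\,dG_V=O(N).
$$
So this sum is at most $N^3$, except with probability $O(N^{-2})$. Since $4\alpha^2=1/(8K_1)$, \eqref{frob} then shows that each $G_V$ satisfies the hypotheses of Lemma \ref{local} in coordinates with $V=I$.

The algorithm does not check whether $d(V,\Sigma)\le\rho$. However, $\card(\mathcal V)=N^{O(1)}$, so it makes only $N^{O(1)}$ draws in this stage. By \eqref{tail} at $t=t_+$, the check would have changed nothing, except with probability $N^{O(1)}e^{-t_+}\le N^{-2}$. Choose $K'$ with $2\card(\mathcal V)N^{-K'}\le N^{-6}$. Then the conclusion of Lemma \ref{local} holds for every $V\in\mathcal V$, except with probability $O(N^{-2})$.

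\emph{Step 2: rules that use one class.} Let $V'$ be the candidate selected by an independent second sample from ${\rm N}_p(0,\Sigma)$, and let
$$
\mathcal E=\{V'\in\mathcal V,\ d(V',\Sigma)\le\rho,\ d(V',\tilde V)\le2\rho\}.
$$
By \eqref{tail} at $t=\lceil3\log N\rceil$ and at $t=t_+$, we have $\Pr(\mathcal E^c)=O(N^{-2})$.

Fix the lists and tensor estimates, assuming the conclusion of Step 1. Let $f$, $F$, $\hat f$ and $\hat F$ denote sums over the candidates used in \eqref{ebf}. Then $f$ is the density of $X$ on $\mathcal E$, and
$$
\bar\Sigma:=F(X)/f(X)=\E(\Sigma\mid X,\mathcal E).
$$
For each $X$, use coordinates in which $\tilde V=I$. For the candidates in the sums, this changes Frobenius norms by a factor of at most two. Hence $\E_z\int(|\hat f-f|+\|\hat F-F\|_F)\,dX\le N^{-6}$. The probability that $\mathcal E$ occurs and this integrand exceeds $N^{-3}f$ is at most $N^{-3}$.

On $\mathcal E$ we have $d(\Sigma,I)\le3\rho$, so $\Sigma$ and $\bar\Sigma$ are within $6\rho$ of $I$ in Frobenius norm. If the integrand is at most $N^{-3}f$, it follows that $\|\hat F/\hat f-\bar\Sigma\|_F=O(\sqrt pN^{-3})$. The gradient of $B\mapsto L(B^{-1},\Sigma^{-1})$ is $B^{-1}(B-\Sigma)B^{-1}$, whose norm is bounded near $\bar\Sigma$. So the losses of $\hat\Omega_c$ and $\bar\Sigma^{-1}$ then differ by $O(N^{-2})$.

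Given $X$ and $\mathcal E$, no action $B^{-1}$ has smaller expected loss than $\bar\Sigma^{-1}$. If $d(B,I)\le1/2$, the truncation is inactive, and the conditional mean minimizes the untruncated expected loss. If $d(B,I)>1/2$, then \eqref{loss} and \eqref{frob} show that the loss of $B^{-1}$ is at least $1/48$, while that of $\bar\Sigma^{-1}$ is at most $(15\rho)^2<1/48$. We conclude that, for every possibly randomized rule $\delta$,
\begin{equation}\label{simple}
\Risk(\hat{\bf\Omega})\le\E L\{\delta(X_c),\Omega_{*c}\}+O(N^{-2}).
\end{equation}

\emph{Step 3: equivariant rules.} Comparisons of this kind appear in \citet{gr} and \citet{han}; we give a direct argument. Let $\Lambda_c$ be the law of the unordered collection $\{X_i:i\ne c\}$. An equivariant estimate $\check\Omega_c$ is obtained by applying one randomized map, the same for all $c$, to $X_c$ and this collection.

Define $\delta(X)$ as follows. Sample $c'$ from the posterior distribution of $c$ given $X$, simulate a collection from $\Lambda_{c'}$, and apply that map. Then
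\begin{equation}\label{simulate}
\E L\{\delta(X_c),\Omega_{*c}\}\le\Risk(\check{\bf\Omega})+\E\,{\rm TV}(\Lambda_c,\Lambda_{c'}).
\end{equation}
The pairs $(c,X)$ and $(c',X)$ have the same law. Apply \eqref{tail} to both, with $t=\lceil3\log N\rceil$. Except with probability $O(N^{-2})$, we have $h_c\le t$ and $d(\Sigma_c,\Sigma_{c'})\le2\sqrt{K_1t/n}$.

In that case there are $m\ge Ce^{-t}-2$ classes, other than $c$ and $c'$, within distance $\sqrt{t/n}$ of $\Sigma_c$. Let $g_1,\ldots,g_m$ be the densities of their samples, and let $g$ be the density of $X_c$ or of $X_{c'}$. By \eqref{chi}, all the integrals $\int g^2/g_i$ and $\int g_i^2/g$ are at most some $\chi=N^{O(1)}$.

Place independent samples from $g,g_1,\ldots,g_m$ in positions $0,\ldots,m$, and swap position $0$ with a uniformly chosen other position. This leaves the unordered collection unchanged. The resulting density is
$$
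\prod_{j=1}^mg_j(x_j)\cdot\frac1m\sum_{i=1}^mg_i(x_0)\frac{g(x_i)}{g_i(x_i)}.
$$
Under $\prod_jg_j$, the ratios are independent, with mean one and variance at most $\chi$. Replacing them by one changes the density, in $L^1$, by at most
$$
\frac{\sqrt\chi}m\int\Big\{\sum_ig_i(x_0)^2\Big\}^{1/2}dx_0\le\frac{\sqrt\chi}m\Big(\sum_i\int\frac{g_i^2}g\Big)^{1/2}\le\frac\chi{\sqrt m}.
$$
The new density does not depend on $g$. For $c\ne c'$, the laws $\Lambda_c$ and $\Lambda_{c'}$ differ only in which of the two densities plays the role of $g$. Hence ${\rm TV}(\Lambda_c,\Lambda_{c'})\le\chi/\sqrt m\le N^{-2}$. Together with \eqref{simple} and \eqref{simulate}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
For $r\le1$, consider the diagonal matrices with entries $\exp\{\pm r/(2\sqrt p)\}$. Two of them that differ in $j$ signs are at distance $r\sqrt{j/p}$. The Kullback--Leibler divergence between their samples is at most $njr^2/(2p)$. By Hoeffding's inequality, two independent uniform choices are closer than $r/2$ with probability at most $e^{-p/8}$.

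For the first part, take $r^2=\min\{1,\log(Q)/(2n)\}$ and fix $Q$ such matrices that are pairwise at least $r/2$ apart. Assign them to the classes independently and uniformly. By Fano's inequality, an estimate of $\Sigma_c$ is at distance at least $r/4$ from it with probability at least $1/4$. Now use \eqref{loss}.

For the second part, choose all $Cp$ signs independently and uniformly. Round any estimate to the nearest matrix in the family. The rounded estimate's error in $d$ is at most twice the original error in $\bar d$. Since $nr^2/p\le1/K$, Pinsker's inequality shows that each rounded sign is wrong with probability at least $1/4$. By \eqref{loss}, the average risk is at least $r^2/48$.

On the other hand, choosing among the $C$ true matrices by maximum likelihood is equivariant. By \eqref{affinity}, its average risk is at most $C^2e^{-p/8}+Ce^{-nr^2/80}$, which is at most $r^2/96$ for large $K$. Some configuration therefore has a gap of at least $r^2/96$.
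\end{proof}

\end{document}
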